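# Hypomonotone subdifferentials, convexly composite functions and the smoothness of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, a locally Lipschitzian function whose subdifferential is hypomonotone of order $p\in\,]1,2]$ is locally a maximum of $C^{1,p-1}$ functions, and it is convexly composite with a $C^{1,p-1}$ inner mapping. For $1<p<2$, we prove that this criterion is valid in a Banach space if and only if the space has an equivalent norm with modulus of smoothness of power type $p$. On any other space we construct a Lipschitzian $C^1$ function that satisfies the subdifferential condition but is not touched from below at the origin by any $C^{1,p-1}$ function. For $p=2$, the same equivalence is proved except possibly for superreflexive spaces of type $2-\varepsilon$ and cotype $2+\varepsilon$ for all small $\varepsilon>0$. In particular, Rockafellar's characterization of functions with hypomonotone subdifferential fails in every nonreflexive space and in $\ell^q$ for $q<2$.

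*Keywords:* Subdifferential representation formula; Hypomonotonicity; Paraconvex function; Convexly composite function; Smooth renorming; Martingale

## 1. Introduction

Spingarn [20] and Rockafellar [18] showed that a weakened monotonicity of the Clarke subdifferential reveals a smooth structure. For a locally Lipschitzian function $f$ on $\mathbb R^n$, the operator $\partial_Cf$ is submonotone exactly when $f$ is lower-$C^1$, and locally hypomonotone exactly when $f$ is lower-$C^2$. Daniilidis and Malick [7] treated the intermediate conditions

$$\langle x^*-y^*,x-y\rangle\ge -c\|x-y\|^p\qquad\text{for all }x^*\in\partial_Cf(x),\ y^*\in\partial_Cf(y),\tag{1.1}$$

where $1<p\le2$. Locally, these characterize the maxima of compact families of functions with uniformly $(p-1)$-Hölder derivatives. Such a maximum is convexly composite: it has the form $h\circ F$, with $h$ convex and $F$ a smooth mapping into a Banach space.

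Part of this theory needs no assumption on the space. Condition (1.1) is equivalent to paraconvexity in the sense of Rolewicz [19]; see Jourani [12] and Ngai and Penot [16]. Correa, Gajardo and Thibault [6] proved that hypomonotonicity can be tested on any operator $\delta f$ that satisfies a subdifferential representation formula. However, they obtain the structural conclusion, convexity up to a square, only in Hilbert space, and they observe that the argument does not carry over to general Banach spaces [6, Corollary 2.1(c) and Remark 2.1]. Representations as suprema of smooth functions were established in superreflexive spaces by Duda and Zajíček [9]. In particular, it is known that an equivalent norm with modulus of smoothness of power type $p$ is sufficient.

We ask whether such a norm is necessary. For arbitrary lower semicontinuous (lsc) functions, the existence of smooth minorants is known to impose smoothness on the space; see Fabian, Hájek and Vanderwerff [10]. Under (1.1) the situation is different, because the class of functions shrinks when the space is not smooth. For instance, the natural test function $-\|\cdot\|^p$ satisfies (1.1) only if the norm already has the required smoothness. Moreover, the related insertion theorem of Ilmanen holds in every normed space, as shown by Kryštof [14].

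We prove that, for $1<p<2$, the renorming condition is necessary, even for the existence of a single $C^{1,p-1}$ minorant touching $f$ at a given point. For $p=2$, we prove necessity for all spaces except possibly the superreflexive ones of type $2-\varepsilon$ and cotype $2+\varepsilon$ for all small $\varepsilon>0$. That remaining case is left open. It follows that a Banach space is superreflexive if and only if the criterion is valid in it for some $p\in\,]1,2]$.

The proof compares two kinds of estimates. Along a martingale of small $p$-variation, the mean of a paraconvex function cannot decrease much, whereas the mean of a smooth function cannot change much in either direction. We construct two nearby random vectors, each reached by such a martingale. The two martingales disclose their information in opposite orders, and the midpoint of the two vectors can be reached only with large $p$-variation. The least variation needed then defines a paraconvex function that no function with a small Hölder constant can touch from below. The use of such value functions comes from Pisier's renorming theorem [17].

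The paper is organized as follows. Section 2 states the properties under study and proves the elementary implications. Section 3 gives a method for producing functions without smooth minorants and applies it to spaces containing the spaces $\ell^q_n$ with $q<2$. Section 4 contains the martingale construction. The characterizations are derived in Section 5.

## 2. Representation formula and hypomonotonicity of order $p$

Throughout, $X$ is a real Banach space and $p\in\,]1,2]$. We say that $X$ is *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. A mapping $g$ is $C^{1,p-1}$ on an open convex set $D$ if it is Fréchet differentiable there and

$$[g]_D:=\sup_{x\ne y\in D}\frac{\|\nabla g(x)-\nabla g(y)\|}{\|x-y\|^{p-1}}<\infty .$$

For real-valued $g$ this gives

$$|g(y)-g(x)-\langle\nabla g(x),y-x\rangle|\le[g]_D\|y-x\|^p\qquad\text{for all }x,y\in D.\tag{2.1}$$

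Let $f$ be locally Lipschitzian on an open convex set $O$. For such a function, the *representation formula* of [6] for an operator $\delta f\subset\partial_Cf$ reads

$$\partial_Cf(x)=\overline{co}^{\,w^*}\delta^Lf(x)\qquad\text{for all }x\in O.\tag{2.2}$$

Here $\delta^Lf(x)$ is the set of $w^*$-limits of sequences $x_k^*\in\delta f(x_k)$ with $x_k\to x$. The choice $\delta f=\partial_Cf$ is always allowed.

**Definition 2.1.** An operator from $O$ into $X^*$ is *$p$-hypomonotone* if it satisfies the inequality in (1.1) for some $c\ge0$. A function $f$ is *$p$-paraconvex with constant $c$* if

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+ct(1-t)\|x-y\|^p$$

for all $x,y\in O$ and $t\in[0,1]$.

The next proposition is essentially contained in [6,12].

**Proposition 2.1.** *Let $f$ be locally Lipschitzian on $O$ and let $\delta f$ satisfy (2.2). Then $\delta f$ is $p$-hypomonotone if and only if, for some $c\ge0$,*

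$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c\|y-x\|^p\qquad\text{for all }x,y\in O,\ x^*\in\partial_Cf(x).\tag{2.3}$$

*This holds in particular if $f$ is $p$-paraconvex and of class $C^1$.*

**Proof.** The hypomonotonicity inequality passes from $\delta f$ to $\delta^Lf$, because the sequences involved are bounded. It is affine and $w^*$-continuous in each subgradient, so it passes to $\partial_Cf$.

By Lebourg's mean value theorem [4], $f(y)-f(x)=\langle z^*,y-x\rangle$ for some $t\in\,]0,1[$ and $z^*\in\partial_Cf(x+t(y-x))$. Since $\langle z^*-x^*,y-x\rangle\ge-ct^{p-1}\|y-x\|^p$, we obtain (2.3). The converse follows by adding two instances of (2.3). For the last assertion, let $t\to1$ in Definition 2.1. $\square$

We denote by $\mathcal H_p(X)$ the class of locally Lipschitzian functions on open convex subsets of $X$ that satisfy these equivalent conditions. We shall compare the following properties of $X$.

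- **(a)** $X$ is $p$-smoothable.
- **(b)** Every $f\in\mathcal H_p(X)$ is, on some ball $D$ around each point of its domain, the pointwise maximum of a family $(g_i)$ for which $|g_i|$, $\|\nabla g_i\|$ and $[g_i]_D$ are uniformly bounded.
- **(c)** Every $f\in\mathcal H_p(X)$ has, near each point $\bar x$ of its domain, the form $h\circ F$. Here $F$ is a $C^{1,p-1}$ mapping into a Banach space $Y$, the function $h:Y\to\mathbb R\cup\{+\infty\}$ is lsc and convex, and the Robinson qualification condition holds:
$$\mathbb R_+[\operatorname{dom}h-F(\bar x)]-\nabla F(\bar x)(X)=Y.$$
- **(d)** For every $f\in\mathcal H_p(X)$ and each point $\bar x$ of its domain, there is a $C^{1,p-1}$ function $g$ on a ball around $\bar x$ with $g\le f$ and $g(\bar x)=f(\bar x)$.

**Proposition 2.2.** *One has* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d).

**Proof.** Under (a), we may renorm $X$ so that $\|\cdot\|^p$ is $C^{1,p-1}$ (see [8, Section IV.5]). Let $D$ be a ball on which $f$ is Lipschitzian. For $x\in D$, choose $x^*\in\partial_Cf(x)$ and let $g_x(y)$ be the right-hand side of (2.3). The family $(g_x)_{x\in D}$ gives (b).

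Under (b), the mapping $F=(g_i)_{i\in I}$ is $C^{1,p-1}$ from $D$ into $\ell^\infty(I)$. Taking $h(y)=\sup_iy_i$ gives (c).

Under (c), one has $\partial_Cf(\bar x)=\nabla F(\bar x)^*\partial h(F(\bar x))$; see [5] and [6, Section 4]. The left-hand side is nonempty, so there exists $y^*\in\partial h(F(\bar x))$. The function $g=f(\bar x)+\langle y^*,F(\cdot)-F(\bar x)\rangle$ gives (d). $\square$

## 3. Test vectors and smooth minorants

To disprove (d), we look for averages that nearly reproduce $g(0)$ when $g$ is smooth, but fall far below $\varphi(0)$ for some paraconvex $\varphi$.

**Definition 3.1.** Let $\kappa>0$. A bounded random vector $V$ with values in a finite dimensional subspace of $X$ is a *$\kappa$-test vector* if there is an open ball $D$, centered at $0$ and containing the values of $V$, such that

$$|\mathbb Eg(V)-g(0)|\le\kappa[g]_D\qquad\text{for every }C^{1,p-1}\text{ function }g\text{ on }D.$$

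We say that $X$ has *large gaps of order $p$* if, for every $B>0$, there are $\kappa>0$, a $\kappa$-test vector $V$ and a Lipschitzian function $\varphi:X\to\mathbb R$ such that:

- $\varphi$ is $p$-paraconvex with constant $2$;
- $\varphi$ depends on finitely many continuous linear functionals;
- $\varphi(0)-\mathbb E\varphi(V)\ge B\kappa$.

If $V$ is a $\kappa$-test vector with ball $D$ and $t>0$, then $tV$ is a $t^p\kappa$-test vector with ball $tD$.

**Proposition 3.1.** *Suppose that $X$ has large gaps of order $p$. Then there is a Lipschitzian, $p$-paraconvex function $f:X\to\mathbb R$ of class $C^1$ such that no $C^{1,p-1}$ function $g$ on a ball around $0$ satisfies $g\le f$ and $g(0)=f(0)$. In particular,* (d) *fails.*

**Proof.** We may mollify each function $\varphi$ of Definition 3.1 in its finitely many variables. This preserves paraconvexity and changes $\varphi$ uniformly as little as we wish. We may therefore assume that $\nabla\varphi$ is bounded and Lipschitzian, so that $[\varphi]_X<\infty$.

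We define functions $f_j$ inductively. Put $H_j=[f_1+\dots+f_{j-1}]_X$, with $H_1=0$. Take $\varphi_j,V_j,\kappa_j,D_j$ corresponding to $B_j=2^j(H_j+j+1)$, and set

$$f_j(x)=2^{-j}t_j^p\big(\varphi_j(x/t_j)-\varphi_j(0)\big).$$

The Lipschitz constant $\ell_j$ of $f_j$ tends to $0$ with $t_j$, because $p>1$. Choose $t_j>0$ so small that $t_jD_j$ has radius at most $1/j$, that $\ell_j\le2^{-j}$, and that

$$\ell_j\,t_i\,\mathbb E\|V_i\|\le2^{-j}t_i^p\kappa_i\qquad\text{for all }i<j.$$

Then $f=\sum_jf_j$ is Lipschitzian, of class $C^1$, and $p$-paraconvex with constant $2$. Estimating separately the terms of index equal to, smaller than, and larger than $j$, we obtain

$$f(0)-\mathbb Ef(t_jV_j)\ge t_j^p\kappa_j\,(2^{-j}B_j-H_j-1)=j\,t_j^p\kappa_j .$$

If $g$ were a minorant as in the statement, on a ball $D$, then for all large $j$

$$f(0)-\mathbb Ef(t_jV_j)\le g(0)-\mathbb Eg(t_jV_j)\le[g]_D\,t_j^p\kappa_j .$$

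This is a contradiction. Finally, $f\in\mathcal H_p(X)$ by Proposition 2.1. $\square$

We say that $X$ *contains the spaces $\ell^q_n$* if, for every $n$, there is a linear map $J:\mathbb R^n\to X$ with $\|u\|_q\le\|Ju\|\le2\|u\|_q$.

The first source of large gaps is the existence of badly complemented Euclidean subspaces of $\ell^q_n$ for $q<2$ (see [2]). For $q=1$, a related gap between positive and signed rank-one decompositions of matrices appears in [1].

**Proposition 3.2.** *If $X$ contains the spaces $\ell^q_n$ for some $q\in[1,2[$, then $X$ has large gaps of order $2$.*

**Proof.** Let $n=2d$ and $\lambda=n^{1/q-1/2}$. By Kashin's theorem [13], there is a $d$-dimensional subspace $E\subset\mathbb R^n$ on which $\|u\|_1\ge c\sqrt n\|u\|_2$, where $c>0$ is an absolute constant. Hölder's inequality gives $\|u\|_q\ge c\lambda\|u\|_2$ on $E$. Let $V$ be the image under $J$ of a uniformly distributed point of the Euclidean unit sphere of $E$.

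Let $D$ be a ball containing the image under $J$ of the Euclidean ball of radius $2$. Let $g$ be $C^{1,1}$ on $D$ and put $G=g\circ J$. By mollification we may suppose that $G$ is $C^2$. If $P$ is the orthogonal projection onto $E$, the Laplacian of $G$ along $E$ satisfies

$$|\Delta_EG|=\Big|\sum_{i=1}^n\nabla^2G(e_i,Pe_i)\Big|\le4[g]_D\sum_{i=1}^n\|Pe_i\|_q\le4n\lambda[g]_D .$$

Since $\Delta_E\|\cdot\|_2^2=n$, the functions $\pm G+4\lambda[g]_D\|\cdot\|_2^2$ are subharmonic on a neighborhood of the unit ball of $E$. Hence $V$ is a $4\lambda$-test vector.

Choose a seminorm $|\cdot|\le\|\cdot\|$, defined by finitely many functionals, with $|x|\ge\|x\|/2$ on $JE$. We work in the associated finite dimensional quotient $W$. Let $|\cdot|_e\ge|\cdot|$ be a Euclidean norm on $W$, and let $\Pi:W\to E$ be linear with $\Pi Ju=u$ for $u\in E$. Then

$$c\lambda\|\Pi w\|_2\le2|J\Pi w|\le2|w|+2|w-J\Pi w|_e .$$

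Consequently, the quadratic form

$$Q(w)=|w-J\Pi w|_e^2-\tfrac18c^2\lambda^2\|\Pi w\|_2^2$$

satisfies $Q(w)\ge-|w|^2$. It is therefore $2$-paraconvex with constant $1$. Moreover, $Q(V)=-c^2\lambda^2/8$.

To make it Lipschitzian, take $r>\max|V|$ and put $\psi(w)=L(|w|-r)-r^2$. Then $\psi\le Q$ for $|w|\le r$. If $L$ is large, then $\psi>Q$ for $2r\le|w|\le3r$. Define $\varphi=\max\{Q,\psi\}$ for $|w|<3r$ and $\varphi=\psi$ for $|w|>2r$.

The function $\varphi$ is Lipschitzian. For all $w,h$, the function $t\mapsto\varphi(w+th)+t^2|h|^2$ is locally convex, hence convex. Thus $\varphi$ is $2$-paraconvex with constant $1$. Finally,

$$\frac{\varphi(0)-\mathbb E\varphi(V)}{4\lambda}=\frac{c^2\lambda}{32}\longrightarrow\infty\qquad\text{as }n\to\infty.\qquad\square$$

## 4. Martingales and paraconvex functions

All martingales below have finitely many steps and are defined on finite probability spaces. The *cost* of an $X$-valued martingale $(m_k)$ with differences $d_k=m_k-m_{k-1}$ is $\mathbb E\sum_k\|d_k\|^p$. The martingale is *dyadic* if $d_k=\varepsilon_ky_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, where the $\varepsilon_k$ are independent fair signs.

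We use two classical results. By Pisier's theorem [17], $X$ is $p$-smoothable if there is $C$ such that $\mathbb E\|m_N\|^p\le C\,\mathbb E\sum_k\|d_k\|^p$ for all dyadic martingales with $m_0=0$. By the inequality of von Bahr and Esseen [21], real martingale differences $\eta_k$ satisfy

$$\mathbb E\Big|\sum_k\eta_k\Big|^p\le2\,\mathbb E\sum_k|\eta_k|^p.\tag{4.1}$$

**Lemma 4.1.** *Suppose that $X$ is not $p$-smoothable. For every $\eta>0$ and every closed subspace $X_0$ of finite codimension, there is a dyadic martingale $(m_k)_{k\le N}$ in $X_0$, of cost at most $\eta$, with $m_0=0$ and $1\le\|m_N\|\le3$ everywhere.*

**Proof.** The space $X_0$ is not $p$-smoothable either. For a dyadic martingale in $X_0$ starting at $0$, put $m^*=\max_k\|m_k\|$ and $S^p=\sum_k\|d_k\|^p$. We first show that no inequality

$$\lambda^p\,\mathbb P(m^*>\lambda)\le C\,\mathbb ES^p\tag{4.2}$$

holds for all such martingales and all $\lambda>0$. The argument is the extrapolation method of [3].

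Assume (4.2) and fix $\gamma\in\,]0,1[$. Keep only those differences $d_k$ that come after the first time the norm exceeds $\lambda$ and that satisfy $\sum_{j\le k}\|d_j\|^p\le(\gamma\lambda)^p$. Since $\|d_k\|$ is predictable, they form a dyadic martingale. Applying (4.2) to it gives

$$\mathbb P(m^*>3\lambda,\ S\le\gamma\lambda)\le C\gamma^p\,\mathbb P(m^*>\lambda).$$

Integration yields $(3^{-p}-C\gamma^p)\,\mathbb E(m^*)^p\le\gamma^{-p}\,\mathbb ES^p$. For small $\gamma$, this contradicts Pisier's theorem.

By scaling, there is therefore a dyadic martingale with $\beta:=\mathbb P(m^*>2)>0$ and $\mathbb ES^p\le\eta\beta/2$. Run $n$ independent copies one after another, and stop as soon as the norm of the sum is at least $1$. The $j$th copy is started with probability at most $(1-\beta)^{j-1}$, so the cost is at most $\eta/2$.

If the process has not stopped, add a final step of norm $2$. For large $n$, this costs at most $2^p(1-\beta)^n\le\eta/2$. Any step of norm greater than $2$ is the last one, whatever its sign, and we shorten it to norm $2$. The resulting martingale has the required properties. $\square$

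We also need bounded vectors that record a branch of a tree.

**Definition 4.1.** The space $X$ has *property* $(T_p)$ if there are numbers $a_R\in\,]0,1]$, with $Ra_R^p\to\infty$ as $R\to\infty$, for which the following holds. Let $T_1,\dots,T_R$ be successively finer partitions of a finite set $\Omega$, and let $X_0$ be a closed subspace of finite codimension. Then there are a map $U$ from $\Omega$ into the unit ball of $X_0$ and functionals $u_s^*\in X_0^*$ such that

$$\|u_s^*\|\le1/a_R,\qquad\langle u_s^*,U(\omega)\rangle=\mathbf 1_s(\omega)\qquad(s\in T_r,\ 1\le r\le R,\ \omega\in\Omega).$$

**Lemma 4.2.** *Property $(T_p)$ holds in each of the following cases:*

(i) *$X$ contains the spaces $\ell^q_n$ for some $q\in\,]p,\infty]$;*

(ii) *$X$ is not superreflexive.*

**Proof.** (i) The subspace $X_0$ also contains the spaces $\ell^q_n$. Indeed, split the coordinates of a larger copy into groups of size greater than the codimension of $X_0$. In each group, choose an $\ell^q$-normalized vector whose image lies in $X_0$.

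Now take an embedding $J$ into $X_0$ with coordinates indexed by the pairs $(r,s)$, $s\in T_r$. Let $s_r(\omega)$ be the cell of $T_r$ containing $\omega$, and put

$$a_R=\tfrac12R^{-1/q},\qquad U(\omega)=a_RJ\Big(\sum_{r=1}^Re_{r,s_r(\omega)}\Big).$$

For $u^*_s$, take Hahn–Banach extensions of the coordinate functionals divided by $a_R$.

(ii) Enumerate $\Omega$ as $\{1,\dots,n\}$ so that every cell is an interval. The space $X_0$ is not superreflexive. By James' characterization [11], there are $y_j$ and $y_i^*$ in the unit balls of $X_0$ and $X_0^*$ such that $\langle y_i^*,y_j\rangle$ equals $1/2$ for $i\le j$ and $0$ otherwise. Put $y^*_{n+1}=0$, $U(j)=y_j$ and $u^*_{[i,k]}=2(y_i^*-y_{k+1}^*)$. This gives $(T_p)$ with $a_R=1/4$. $\square$

We can now give the main construction.

**Proposition 4.1.** *If $X$ has property $(T_p)$ and is not $p$-smoothable, then $X$ has large gaps of order $p$.*

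**Proof.** Fix $B\ge1$. We construct a $9$-test vector $V$ and a function $\varphi$ as in Definition 3.1 with $\varphi(V)=0$ and $\varphi(0)\ge B$. Choose $R$ such that, with $a=a_R$,

$$Ra^p>10\cdot200^pB.\tag{4.3}$$

Then choose $K,L\ge1$ so large that

$$101\,\frac{400B}{aL}+\big(100^p+400(R+1)9^p\big)\frac B{K^p}\le\frac12.\tag{4.4}$$

**(I) Construction of $V$.** We shall choose finitely many finite dimensional subspaces $E_1,E_2,\dots$, called *blocks*, by Mazur's procedure. Once $E_1,\dots,E_k$ are chosen, all later blocks are taken in a closed finite codimensional subspace whose elements $y$ satisfy

$$\|x\|\le2\|x+y\|\qquad\text{for all }x\in E_1+\dots+E_k.$$

The projections of the sum of the blocks onto the individual blocks then have norm at most $4$. Hence every functional on a block has an extension to $X$, of at most four times its norm, that vanishes on the other blocks.

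For $i=1,2$, we build a finite forest with levels $T^i_0,\dots,T^i_{R+1}$. The level $T_0^i$ consists of two roots, labelled $+1$ and $-1$. To each node of level $r\le R$ we attach a new block. By Lemma 4.1, we can choose it to contain a dyadic martingale that starts at $0$, has cost at most $1/(2R+2)$, and has terminal norm in $[K,3K]$. The children of the node are the sign sequences of this martingale. For a child $s$, we write $m(s)$ for the corresponding terminal value.

Let $\Omega_i=T^i_{R+1}$, and identify each node with the set of its descendants in $\Omega_i$. For $\omega_i\in\Omega_i$, let $\theta_i(\omega_i)$ be the label of its root and $s_r(\omega_i)$ its ancestor of level $r$. Put

$$M_i(\omega_i)=\sum_{r=1}^{R+1}m(s_r(\omega_i)).$$

Finally, apply $(T_p)$ to $T_1^i,\dots,T_R^i$ to obtain maps $U_1$ and $U_2$, whose ranges span two further blocks. For $\omega=(\omega_1,\omega_2)\in\Omega:=\Omega_1\times\Omega_2$, define

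$$M=M_1+M_2,\qquad v_1=\theta_2U_1,\qquad v_2=\theta_1U_2,\qquad V=M+v_1+v_2 .$$

The probability on $\Omega$ is obtained by choosing the roots and the successive children uniformly, independently in the two forests.

For $s\in T^i_r$ with $1\le r\le R+1$, take a norm-one functional on the block of the parent of $s$ that norms $m(s)$. Extend it as above and divide by $K$. The resulting functional $\xi_s$ has norm at most $4/K$ and satisfies

$$|\xi_s(V)|\le3,\qquad\xi_s(V(\omega))\ge1\ \text{ if }\omega_i\in s,\qquad\xi_s(V(\omega))=0\ \text{ if }\omega_i\notin\operatorname{parent}(s).\tag{4.5}$$

For $s\in T_r^i$ with $1\le r\le R$, extend in the same way the restriction of $u_s^*$ to the block of $U_i$. This gives a functional $\zeta_s$ of norm at most $4/a$ with

$$\zeta_s(V(\omega))=\theta_{3-i}(\omega_{3-i})\,\mathbf 1_s(\omega_i).\tag{4.6}$$

**(II) $V$ is a $9$-test vector.** Disclose first $\theta_1$, then the signs of the first forest one at a time, then $\theta_2$, and then the signs of the second forest. The conditional expectations of $M+2v_1$ form a martingale starting at $0$.

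The term $2v_1$ contributes only when $\theta_2$ is disclosed, and then by a difference of norm at most $2$. The other nonzero differences are those of the $2R+2$ martingales encountered. The total cost is thus at most $2^p+1\le5$. Exchanging the two forests gives the same bound for $M+2v_2$.

Let $D$ be an open ball centered at $0$ that contains all values of these two martingales. By (2.1),

$$|\mathbb Eg(M+2v_i)-g(0)|\le5[g]_D\qquad(i=1,2).$$

The two vectors $M+2v_i$ equal $V\pm(v_1-v_2)$, so (2.1) also gives

$$\big|\tfrac12g(M+2v_1)+\tfrac12g(M+2v_2)-g(V)\big|\le4[g]_D .$$

Hence $|\mathbb Eg(V)-g(0)|\le9[g]_D$.

**(III) Construction of $\varphi$.** Consider the seminorm

$$|x|=\max\Big\{\frac K4\max_s|\xi_s(x)|,\ \frac a4\max_s|\zeta_s(x)|\Big\}\le\|x\|.$$

Define

$$\varphi(x)=\inf\ \mathbb E\Big[\sum_{t=1}^N|x_t-x_{t-1}|^p+L\min_{\omega\in\Omega}|x_N-V(\omega)|\Big],$$

where the infimum is over all $N\ge0$ and all $X$-valued martingales $(x_t)_{t\le N}$ with $x_0=x$.

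Clearly $\varphi\ge0$ and $\varphi(V)=0$. Translating martingales gives $|\varphi(x)-\varphi(y)|\le L|x-y|$. Thus $\varphi$ is Lipschitzian and depends on finitely many functionals.

From $\lambda x+(1-\lambda)y$, a martingale may first move to $x$ or to $y$, with probabilities $\lambda$ and $1-\lambda$. This step contributes

$$\big(\lambda(1-\lambda)^p+(1-\lambda)\lambda^p\big)|x-y|^p\le2\lambda(1-\lambda)\|x-y\|^p.$$

Therefore $\varphi$ is $p$-paraconvex with constant $2$.

It remains to prove that $\varphi(0)\ge B$. Suppose the contrary. Then there are a martingale $(x_t,\mathcal F_t)_{t\le N}$, with $x_0=0$ and differences $d_t$, and an $\mathcal F_N$-measurable random element $\omega$ of $\Omega$ such that

$$\mathbb E\sum_t|d_t|^p\le B,\qquad\mathbb E|x_N-V(\omega)|\le B/L.\tag{4.7}$$

From now on, probabilities refer to this martingale; nothing is assumed about the law of $\omega$. Put

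$$z_t=\mathbb E[V(\omega)\mid\mathcal F_t],\qquad\pi_t(s)=\mathbb P(\omega_i\in s\mid\mathcal F_t)\quad(s\in T_r^i).$$

**(IV) The levels are disclosed in order.** For $i=1,2$ and $0\le r\le R$, let $\sigma_r^i$ be the first time $t$ at which $\xi_s(x_t)\ge1/2$ for some $s\in T^i_{r+1}$. Select such a node $s$ by a fixed rule, and let $\hat s_r^i\in T^i_r$ be its parent. If there is no such time, put $\sigma^i_r=N$ and select any $s\in T^i_{r+1}$. We regard $\hat s^i_r$ as a guess for $s_r(\omega_i)$. Let $A$ be the event that at least one of the $2R+2$ guesses is wrong.

Suppose that $|x_N-V(\omega)|\le a/400$. Then all the functionals $\xi_s$ differ by at most $0.01$ at these two points. By (4.5), every threshold above is reached. If the guess $\hat s_r^i$ is wrong, then $\xi_s(V(\omega))=0$ for the selected node $s$, and so

$$|\xi_s(x_N-x_{\sigma^i_r})|\ge0.49 .$$

The node $s$ is known at time $\sigma_r^i$. Hence (4.1) and (4.7) give

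$$\mathbb E|\xi_s(x_N-x_{\sigma_r^i})|^p\le2(4/K)^pB.$$

By Markov's inequality,

$$\mathbb P(A)\le\frac{400B}{aL}+4(R+1)\frac{9^pB}{K^p}.$$

Let $G$ be the event on which, for all $t$,

$$|x_t-z_t|\le\frac a{400},\qquad|d_t|\le\frac K{100},\qquad\mathbb P(A\mid\mathcal F_t)\le\frac1{100}.$$

By Doob's maximal inequality and Markov's inequality, the three conditions fail with probabilities at most $400B/(aL)$, $(100/K)^pB$ and $100\,\mathbb P(A)$. Thus (4.4) gives $\mathbb P(G)\ge1/2$.

On $G$, each $\xi_s$ and each $\zeta_s$ differs by at most $0.01$ at $x_t$ and $z_t$. Moreover, $|\xi_s(d_t)|\le0.04$. For $s\in T^i_{r+1}$ and $t\le\sigma_r^i$, we therefore have, using (4.5),

$$4\pi_t(s)-3\le\xi_s(z_t)\le0.55 .$$

Together with the third condition defining $G$, this yields, on $G$,

$$\pi_t(s)<0.89\quad(s\in T^i_{r+1},\ t\le\sigma_r^i),\qquad\pi_t(\hat s_r^i)\ge0.99\quad(t\ge\sigma_r^i).\tag{4.8}$$

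In particular, $\sigma_0^i<\sigma_1^i<\dots<\sigma_R^i$ on $G$.

**(V) Every level of one forest contributes to the cost.** For $1\le r\le R$, let $\rho_r^i$ be the first time $t$ at which $|\zeta_s(x_t)|\ge0.92$ for some $s\in T_r^i$. Let $w_r^i$ be such a node, selected by a fixed rule. If there is no such time, put $\rho_r^i=N$ and select any node of $T^i_r$. Define

$$I_r^i=\{t:\ \max(\rho_r^i,\sigma_0^i,\dots,\sigma_{r-1}^i)<t\le\sigma_r^i\},\qquad S_r^i=\sum_{t\in I_r^i}\zeta_{w_r^i}(d_t).$$

The event $\{t\in I_r^i\}$ belongs to $\mathcal F_{t-1}$, and on this event $w_r^i$ is known at time $t-1$. For fixed $i$, the sets $I_r^i$ are disjoint. Therefore (4.1) and (4.7) give

$$\sum_{i=1}^2\sum_{r=1}^R\mathbb E|S_r^i|^p\le4(4/a)^pB.\tag{4.9}$$

Fix an outcome in $G$ and choose $i$ with $\sigma_0^i\ge\sigma_0^{3-i}$. We omit the superscript $i$. Let $1\le r\le R$. By (4.6) and (4.8),

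$$|\zeta_s(x_t)|<0.9\qquad\text{for }s\in T_r,\ t\le\sigma_{r-1}.$$

At time $\sigma_r$, the guess $\hat s_r$ and the guess for $\theta_{3-i}$ have both been made. They are simultaneously correct with conditional probability at least $0.99$. Hence (4.6) gives

$$|\zeta_{\hat s_r}(x_{\sigma_r})|\ge0.97,\qquad|\zeta_s(x_{\sigma_r})|\le0.02\quad\text{for }s\in T_r\setminus\{\hat s_r\}.\tag{4.10}$$

It follows that $\sigma_{r-1}<\rho_r\le\sigma_r$. Thus the times $\rho_r$ are distinct, and $S_r=\zeta_{w_r}(x_{\sigma_r}-x_{\rho_r})$.

If $|\zeta_{w_r}(x_{\rho_r})|\ge0.94$, then $|\zeta_{w_r}(d_{\rho_r})|\ge0.02$, so $(4/a)|d_{\rho_r}|\ge1/50$. Otherwise $|\zeta_{w_r}(x_{\rho_r})|\in[0.92,0.94]$, and (4.10) gives $|S_r|\ge1/50$. Summing over $r$, we find that, everywhere on $G$,

$$\frac R{50^p}\le\sum_{i=1}^2\sum_{r=1}^R|S_r^i|^p+\Big(\frac4a\Big)^p\sum_t|d_t|^p .$$

Taking expectations and using (4.7), (4.9) and $\mathbb P(G)\ge1/2$, we obtain $Ra^p\le10\cdot200^pB$. This contradicts (4.3). Hence $\varphi(0)\ge B$, and the proof is complete. $\square$

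## 5. The convexly composite criterion

We return to the properties (a)–(d) of Section 2.

**Theorem 5.1.** *Let $X$ be a Banach space and $1<p<2$. Then* (a), (b), (c) *and* (d) *are equivalent. If they fail, there is a Lipschitzian $C^1$ function on $X$, with $p$-hypomonotone derivative, that is not touched from below at $0$ by any function of class $C^{1,p-1}$ near $0$.*

**Proof.** By Proposition 2.2, it suffices to construct such a function when (a) fails. In that case $X$ is infinite dimensional, so it contains the spaces $\ell^2_n$ by Dvoretzky's theorem. Since $p<2$, Lemma 4.2(i) gives $(T_p)$. Propositions 4.1 and 3.1 now provide the function. $\square$

For the hypomonotonicity considered in [6,18], that is, for $p=2$, Euclidean subspaces do not give $(T_p)$. We use the other cases of Lemma 4.2 together with Proposition 3.2.

Let $p_X$ be the supremum of the Rademacher types of $X$, and let $q_X\in[2,\infty]$ be the infimum of its cotypes. The Maurey–Pisier theorem [15] states that an infinite dimensional space $X$ contains the spaces $\ell^{p_X}_n$ and $\ell^{q_X}_n$.

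**Theorem 5.2.** *Let $p=2$. Assume that $X$ is not superreflexive, or that $p_X<2$, or that $q_X>2$. Then* (a), (b), (c) *and* (d) *are equivalent. If they fail, there is a Lipschitzian $C^1$ function on $X$, with hypomonotone derivative, that is not touched from below at $0$ by any function of class $C^{1,1}$ near $0$.*

**Proof.** Suppose that $X$ is not $2$-smoothable. If $p_X<2$, then $X$ has large gaps of order $2$ by Proposition 3.2. In the other two cases, $X$ has $(T_2)$ by Lemma 4.2, and hence large gaps by Proposition 4.1. We conclude with Propositions 3.1 and 2.2. $\square$

**Corollary 5.1.** *A Banach space is superreflexive if and only if* (c) *holds for some $p\in\,]1,2]$. The same is true with* (b) *or* (d) *in place of* (c).

**Proof.** A space is superreflexive if and only if it is $p$-smoothable for some $p\in\,]1,2]$ (see [17]). Apply Proposition 2.2 and Theorems 5.1 and 5.2. $\square$

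**Corollary 5.2.** *Let $X$ be an infinite dimensional space $L^q(\mu)$, with $1\le q\le\infty$, and let $p\in\,]1,2]$. Each of* (b), (c) *and* (d) *holds if and only if $p\le q<\infty$.*

**Proof.** The space is $p$-smoothable exactly when $p\le q<\infty$. For $p<2$, apply Theorem 5.1. For $p=2$, apply Theorem 5.2 if $q\ne2$ and Proposition 2.2 if $q=2$. $\square$

**Remark 5.1.** Suppose that $f$ is locally Lipschitzian and that $f+g$ is convex near $\bar x$ for some $C^{1,1}$ function $g$. Subtracting $g$ from an affine support of $f+g$ gives a $C^{1,1}$ minorant touching $f$ at $\bar x$. Thus the counterexamples of Theorem 5.2 cannot be made convex near $0$ by adding any $C^{1,1}$ function. In $\ell^q$ with $q<2$, and in every nonreflexive space, the Hilbert space criterion of [6, Corollary 2.1(c)] therefore cannot be recovered by replacing the square of the norm with such a function.

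**Remark 5.2.** We have not decided whether (d) implies (a) when $p=2$ and $X$ is superreflexive with $p_X=q_X=2$. This is the only case not covered by Theorems 5.1 and 5.2.
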